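# RANK-ONE APPROXIMATION OF EVEN-ORDER TENSORS TO WITHIN ANY FRACTION OF THE UNFOLDING NORM: A QUASI-POLYNOMIAL INITIALIZATION FOR THE POWER METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regalia and Kofidis [1] initialize the higher-order power method from the square unfolding of a symmetric tensor, and measure proximity to the global optimum against the norm $\sigma$ of that unfolding. We show that any prescribed proximity is attainable on this scale. For every symmetric tensor of dimension $p$ and fixed even order at least four, and every fixed $\varepsilon>0$, a randomized algorithm comes within $\varepsilon\sigma$ of the optimal value in time $p^{O(\log p)}$. It approximates all stationary points whose value is at least $\varepsilon\sigma$ in magnitude, a task for which $p^{\Omega(\log p)}$ points can be necessary. For fourth-order tensors with optimal value at least $0.95\,\sigma$, it supplies a start from which the power method converges geometrically to a global optimum. A version for nonsymmetric tensors, with $\sigma$ the largest norm of several square unfoldings, takes time $p^{O(\log^2p)}$. This version also extends quasi-polynomial optimization over separable quantum states from one-way local measurements to all measurements with positive partial transposes.

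## 1. PROBLEM STRUCTURE

Consider a nonzero real $p\times\cdots\times p$ tensor $\mathcal T$ of even order $k=2h\ge4$, with $p\ge2$, and its multilinear form

$$f(\mathbf u^{(1)},\ldots,\mathbf u^{(k)})=\sum_{i_1,\ldots,i_k}\mathcal T_{i_1,\ldots,i_k}\mathbf u^{(1)}_{i_1}\cdots\mathbf u^{(k)}_{i_k}.$$

The best multiple of an outer product of unit vectors approximates $\mathcal T$ with squared error $\|\mathcal T\|_F^2-f^2$ [1], [2]. Rank-one approximation therefore amounts to:

**Problem 1** *Find unit vectors attaining $f^\star=\max|f(\mathbf u^{(1)},\ldots,\mathbf u^{(k)})|$.*

For symmetric $\mathcal T$, a classical theorem of Banach allows the vectors to be taken equal, and we write $f(\mathbf u)=f(\mathbf u,\ldots,\mathbf u)$.

Let $\mathbf T$ be the square unfolding of $\mathcal T$, with row index $(i_1,\ldots,i_h)$ and column index $(i_{h+1},\ldots,i_k)$. Exchanging $i_j$ with $i_{h+j}$ gives its *partial transpose* $\mathbf T^{\Gamma_j}$, which is another square unfolding. With $\|\cdot\|$ the Euclidean or spectral norm, set

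$$\sigma=\max\big\{\|\mathbf T\|,\|\mathbf T^{\Gamma_1}\|,\ldots,\|\mathbf T^{\Gamma_{h-1}}\|\big\}.\tag{1}$$

Then $f^\star\le\sigma\le\|\mathcal T\|_F$. For a symmetric tensor these matrices coincide, and $\sigma$ is the largest singular value of $\mathbf T$.

The initialization of [1], for symmetric tensors with $k=4$, reshapes a dominant singular vector of $\mathbf T$ into a matrix, and takes a dominant singular vector $\mathbf u$ of that matrix. If the latter has singular value $\varsigma_1$ and $\mathbf T$ is semidefinite, then $|f(\mathbf u)|\ge\varsigma_1^2\sigma$. In the simulations of [1], this $\mathbf u$ led the power method to the global optimum. It can fail to do so, even when $f^\star$ is close to $\sigma$.

**Example 1.** Let $\mathbf e=[1,\ldots,1]^t/\sqrt p$ and $f(\mathbf u)=\sum_i\mathbf u_i^4+0.05\,(\mathbf e^t\mathbf u)^4$. This form is convex, $\mathbf T$ is positive semidefinite, and $1\le f^\star\le\sigma\le1.05$. All entries of $\mathbf T$ are positive. Two applications of Perron's theorem, with invariance under coordinate permutations, show that the initialization returns $\pm\mathbf e$. This is a fixed point of the power method, of value $0.05+1/p$. ◇

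We ask whether the value $f^\star-\varepsilon\sigma$ can be reached efficiently for *every* tensor.

Problem 1 is NP-hard [3], and the polynomial-time multiplicative guarantees of [4], [5] lose a power of $p$. Additive error $\varepsilon\|\mathcal T\|_F$ is attainable in polynomial time [6], but $\|\mathcal T\|_F$ can exceed $\sigma$ by a factor of order $p^{k/4}$. Quasi-polynomial algorithms with error on the scale of a matrix norm are known under structural assumptions: nonnegative coefficients [7], or a decomposition of $\mathbf T$ as a one-way local quantum measurement [8], [9], [10]. For general $0\preceq\mathbf T\preceq\mathbf I$ and $h=2$, the algorithm of [11] takes time $\exp(\tilde O(\sqrt p))$ and assumes that a product vector attains the value one.

We show that the normalization (1) alone suffices for quasi-polynomial time, when $k$ and $\varepsilon$ are fixed. We know of no earlier such bound for tensors of arbitrary sign.

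Constants in $O(\cdot)$ depend only on $k$ when the dependence on $\varepsilon$ is displayed. We count arithmetic operations and Gaussian draws, and use the polynomial-time solvability, to a prescribed accuracy, of eigenvalue problems and strictly feasible semidefinite programs. "With high probability" means with probability at least $0.99$. Merging $O(\log(1/\pi))$ independent runs reduces the failure probability of any list below to $\pi$, so union bounds over subroutine calls do not affect the stated costs.

## 2. A COVERING PRINCIPLE

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. In this section $\mathbf T$ is any Hermitian matrix on $\mathbb F^p\otimes\mathbb F^m$, $m\ge2$, with $m\times m$ blocks $\mathbf T_{ab}$. Its partial transpose $\mathbf T^\Gamma$ has blocks $\mathbf T_{ba}$. We assume

$$\|\mathbf T\|\le1,\qquad\|\mathbf T^\Gamma\|\le1 .$$

A unit vector $\mathbf y\in\mathbb F^m$ gives a Hermitian $p\times p$ matrix of norm at most one,

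$$\mathbf M=\mathbf M(\mathbf y)=[\mathbf y^*\mathbf T_{ab}\mathbf y]_{a,b},\qquad(\mathbf u\otimes\mathbf y)^*\mathbf T(\mathbf u\otimes\mathbf y)=\mathbf u^*\mathbf M\mathbf u .$$

We shall approximate suitable polynomials in $\mathbf M(\mathbf y)$, for all $\mathbf y$ at once, by a short list of matrices.

The construction chains copies of $\mathbf T$ along one index and then applies a matrix concentration inequality. Its closest precedent is the long-chain method of Kothari and Manohar [12] for bounding the dimension of locally correctable codes. Applying each factor to a fresh copy of $\mathbf y$ is also the mechanism of density matrix exponentiation [13].

Complete $\mathbf y_0=\mathbf y$ to an orthonormal basis $\mathbf y_0,\ldots,\mathbf y_{m-1}$, and put $\mathbf S_c=[\mathbf y_c^*\mathbf T_{ab}\mathbf y]_{a,b}$, so that $\mathbf S_0=\mathbf M$. Then

$$\mathbf T(\mathbf u\otimes\mathbf y)=\sum_c\mathbf S_c\mathbf u\otimes\mathbf y_c,\qquad\mathbf T^\Gamma(\mathbf u\otimes\mathbf y)=\sum_c\mathbf S_c^t\mathbf u\otimes\mathbf y_c.\tag{2}$$

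The two norm bounds give, respectively,

$$\sum_c\mathbf S_c^*\mathbf S_c\preceq\mathbf I,\qquad\sum_c\mathbf S_c\mathbf S_c^*\preceq\mathbf I.\tag{3}$$

With independent uniform signs $\omega_{i,c}$, define

$$\mathbf X_i=\mathbf M+\mathbf Z_i,\qquad\mathbf Z_i=\sum_{c\ge1}\omega_{i,c}\mathbf S_c,\qquad i=1,\ldots,r.$$

By (3), the means of $\mathbf X_i^*\mathbf X_i$, $\mathbf X_i\mathbf X_i^*$, $\mathbf Z_i^*\mathbf Z_i$ and $\mathbf Z_i\mathbf Z_i^*$ are all $\preceq\mathbf I$. For a random matrix, write $|||\mathbf U|||=(E\|\mathbf U\|_F^2)^{1/2}$, the mean being over these signs.

On $\mathbb F^p\otimes(\mathbb F^m)^{\otimes r}$, let $\mathbf T^{[i]}$ act as $\mathbf T$ on $\mathbb F^p$ and the $i$th copy of $\mathbb F^m$, and as the identity elsewhere. Given real coefficients $\alpha_0,\ldots,\alpha_r$, set

$$\mathbf W=\sum_{\ell}\alpha_\ell\sum_{i_1<\cdots<i_\ell}\mathbf T^{[i_\ell]}\cdots\mathbf T^{[i_1]},\qquad
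\mathbf U=\sum_{\ell}\alpha_\ell\sum_{i_1<\cdots<i_\ell}\mathbf X_{i_\ell}\cdots\mathbf X_{i_1}.$$

Independence gives $E\,\mathbf U=P(\mathbf M)$, where $P(x)=\sum_\ell\alpha_\ell\binom r\ell x^\ell$. The matrix $\mathbf U$ depends on $\mathbf y$ and serves only in the analysis. The matrix $\mathbf W$ is computable from $\mathbf T$, and has blocks $\mathbf W_{ab}$ of size $N=m^r$.

**Property 1** *For $\boldsymbol\psi=\mathbf y^{\otimes r}$,*

$$\boldsymbol\psi^*\mathbf W_{ab}\boldsymbol\psi=[P(\mathbf M)]_{ab},\qquad\sum_{a,b}\|\mathbf W_{ab}\boldsymbol\psi\|^2=\sum_{a,b}\|(\mathbf W_{ab})^*\boldsymbol\psi\|^2=|||\mathbf U|||^2 .$$

Each product in $\mathbf W$ acts at most once on each copy of $\mathbf y$. Setting $\omega_{i,0}=1$, we thus obtain from (2) two expansions with the same matrix coefficients:

$$\mathbf W(\mathbf u\otimes\boldsymbol\psi)=\sum_{c_1,\ldots,c_r}\mathbf R_{c_1,\ldots,c_r}\mathbf u\otimes\mathbf y_{c_1}\otimes\cdots\otimes\mathbf y_{c_r},$$

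$$\mathbf U=\sum_{c_1,\ldots,c_r}\mathbf R_{c_1,\ldots,c_r}\,\omega_{1,c_1}\cdots\omega_{r,c_r}.$$

The products of basis vectors are orthonormal, as are the products of signs. The first claim follows from $\mathbf R_{0,\ldots,0}=E\,\mathbf U$. Both $\sum\|\mathbf W_{ab}\boldsymbol\psi\|^2$ and $|||\mathbf U|||^2$ equal $\sum\|\mathbf R_{c_1,\ldots,c_r}\|_F^2$. Finally, $\mathbf W^*$ results from $\mathbf W$ by reversing the order of the $r$ copies, which leaves $\boldsymbol\psi$ unchanged. ◇

**Property 2** *Given $\Lambda>0$ and $0<\delta\le1$, a list of Hermitian matrices can be computed in time $p^{O(1)}N^{O(\delta^{-4})}$ such that, with high probability, the following holds. For every unit $\mathbf y$ with $|||\mathbf U|||\le\Lambda$, some member $\mathbf B$ satisfies*

$$\|\mathbf B-P(\mathbf M(\mathbf y))\|_F\le\delta\Lambda .$$

The proof places these matrices in a computable convex set of small Gaussian width. Let $\mathbf E_1,\ldots,\mathbf E_D$, $D\le p^2$, be an orthonormal basis of the Hermitian $p\times p$ matrices over $\mathbb F$. Let $\mathbf K_\nu$ be the Hermitian part of

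$$\frac1{\sqrt2\,\Lambda}\sum_{a,b}\overline{[\mathbf E_\nu]_{ab}}\;\mathbf W_{ab},$$

and put $\boldsymbol\Sigma=\sum_\nu\mathbf K_\nu^2$. Define

$$\mathcal C=\big\{[\operatorname{tr}\boldsymbol\rho\mathbf K_\nu]_{\nu}\;:\;\boldsymbol\rho\succeq0,\ \operatorname{tr}\boldsymbol\rho=1,\ \operatorname{tr}\boldsymbol\rho\boldsymbol\Sigma\le1\big\}\subset\mathbb R^D .$$

Since $(\operatorname{tr}\boldsymbol\rho\mathbf K_\nu)^2\le\operatorname{tr}\boldsymbol\rho\mathbf K_\nu^2$, this compact convex set lies in the unit ball.

If $|||\mathbf U|||\le\Lambda$, then Property 1 and Bessel's inequality give $\boldsymbol\psi^*\boldsymbol\Sigma\boldsymbol\psi\le1/2$. The choice $\boldsymbol\rho=\boldsymbol\psi\boldsymbol\psi^*$ shows that the coordinate vector of $P(\mathbf M)/(\sqrt2\Lambda)$ belongs to $\mathcal C$. If $\lambda_{\min}(\boldsymbol\Sigma)>1/2$, there is no such $\mathbf y$ and nothing to prove. Otherwise the constraints are strictly feasible, and it suffices to cover $\mathcal C$ to accuracy $3d$, where $d=\delta/5$.

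Let $\mathbf g$ be standard Gaussian in $\mathbb R^D$, and set $\phi(\mathbf g)=\max_{\mathbf b\in\mathcal C}\langle\mathbf g,\mathbf b\rangle$ and $\beta=\sqrt{2\log4N}$. Each matrix $\mathbf Y_\nu=\beta g_\nu\mathbf K_\nu-\beta^2\mathbf K_\nu^2/2$ satisfies $E\,e^{\mathbf Y_\nu}=\mathbf I$. Following Oliveira [14], apply the Golden–Thompson inequality for Hermitian matrices, $\operatorname{tr}e^{\mathbf A+\mathbf B}\le\operatorname{tr}(e^{\mathbf A}e^{\mathbf B})$ [15], to remove these independent terms one at a time. This gives

$$E\,e^{\beta\phi(\mathbf g)-\beta^2/2}\le E\operatorname{tr}\exp\Big(\sum_\nu\mathbf Y_\nu\Big)\le N .$$

By Markov's inequality,

$$\Pr[\phi(\mathbf g)>\beta]\le1/4.\tag{4}$$

The algorithm repeatedly draws $\mathbf g$ and records the point $\hat{\mathbf b}$ of $\mathcal C$ nearest to $\mathbf g/L$, where $L=\beta/d^2$. As in the random contractions of [16], a draw succeeds when it happens to be biased toward the target. Fix $\mathbf b\in\mathcal C$ and write $\mathbf g=L\mathbf b+\mathbf g'$. The optimality condition $\langle\mathbf g/L-\hat{\mathbf b},\mathbf b-\hat{\mathbf b}\rangle\le0$ becomes

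$$\|\hat{\mathbf b}-\mathbf b\|^2\le\langle\mathbf g',\hat{\mathbf b}-\mathbf b\rangle/L .$$

The right-hand side is at most $d^2$ whenever $\mathbf g'$ belongs to

$$\mathcal G=\{\mathbf x:\ \phi(\mathbf x)\le\beta,\ \ 0\le\langle\mathbf x,\mathbf b\rangle\le2\}.$$

By (4) and $\|\mathbf b\|\le1$, this set has Gaussian measure at least $0.47-0.25>1/5$. Translating a point of $\mathcal G$ by $L\mathbf b$ multiplies the Gaussian density by at least $e^{-2L-L^2/2}$. Hence

$$\Pr\big[\|\hat{\mathbf b}-\mathbf b\|\le d\big]\ge\tfrac15e^{-2L-L^2/2}=N^{-O(\delta^{-4})}.$$

The set $\mathcal C$ contains a $d$-net of at most $(3/d)^D$ points. After $D\,N^{O(\delta^{-4})}$ draws, each of these has a recorded point within distance $d$, with high probability. Computing the nearest points to accuracy $d$ gives the required cover. ◇

It remains to choose coefficients for which $P(\mathbf M)$ is informative and $|||\mathbf U|||$ is small.

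## 3. NONSYMMETRIC TENSOR CASE

It is convenient to treat Problem 1 together with a Hermitian variant.

**Problem 2** *Given a Hermitian matrix $\mathbf T$ on $(\mathbb F^p)^{\otimes h}$, maximize $\mathbf w^*\mathbf T\mathbf w$ over products $\mathbf w=\mathbf w_1\otimes\cdots\otimes\mathbf w_h$ of unit vectors.*

**Theorem 1** *Fix $k=2h\ge4$, let $0<\varepsilon<1$, and define $\sigma$ by (1). For either Problem 1 or Problem 2, a randomized algorithm finds, with high probability, unit vectors whose value is within $\varepsilon\sigma$ of the global maximum. Its running time is $p^{O(\varepsilon^{-6}\log^2p)}$.*

We begin with Problem 2, scaled so that $\sigma=1$, and use Section 2 with $m=p^{h-1}$. Call a positive semidefinite matrix of unit trace a *density*. We first construct a list of $p\times p$ densities such that, for every unit $\mathbf y$, some member $\boldsymbol\rho$ satisfies

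$$\operatorname{tr}\boldsymbol\rho\,\mathbf M(\mathbf y)\ge\lambda_{\max}(\mathbf M(\mathbf y))-5\varepsilon.\tag{5}$$

Take $r=\max\{4,\lceil\varepsilon^{-2}\log^2p\rceil\}$, $\eta=r^{-1/2}$ and $\alpha_\ell=\eta^\ell$. With $\mathbf A=\mathbf I+\eta\mathbf M$, whose eigenvalues lie in $[1/2,3/2]$, we have

$$\mathbf U=(\mathbf I+\eta\mathbf X_r)\cdots(\mathbf I+\eta\mathbf X_1),\qquad P(\mathbf M)=\mathbf A^r .$$

The essential estimate is that the size of $\mathbf U$ is comparable to that of its mean, in any dimension:

$$|||\mathbf U|||\le e^2\|\mathbf A^r\|_F.\tag{6}$$

To see this, note that $|||\mathbf U|||^2=\operatorname{tr}\Phi^r(\mathbf I)$, where

$$\Phi(\mathbf Y)=\mathbf A\mathbf Y\mathbf A+\eta^2\Psi(\mathbf Y),\qquad\Psi(\mathbf Y)=\sum_{c\ge1}\mathbf S_c\mathbf Y\mathbf S_c^* .$$

Suppose $\mathbf Y\succeq0$, and let $\{\mathbf a_j\}$ and $\{\mathbf b_i\}$ be orthonormal eigenbases of $\mathbf Y$ and $\Psi(\mathbf Y)$. The matrix with entries $\sum_{c\ge1}|\mathbf b_i^*\mathbf S_c\mathbf a_j|^2$ maps the eigenvalues of $\mathbf Y$ to those of $\Psi(\mathbf Y)$. By (3), its row and column sums are at most one. Therefore $\|\Psi(\mathbf Y)\|_q\le\|\mathbf Y\|_q$ for $1\le q\le\infty$, where $\|\cdot\|_q$ is the $\ell_q$ norm of the singular values.

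Expand $\Phi^r(\mathbf I)$, and consider a composition containing $\ell$ maps $\mathbf Y\mapsto\mathbf A\mathbf Y\mathbf A$ and $r-\ell$ maps $\Psi$. If $\ell\ge1$, Hölder's inequality for these norms [15] shows inductively that, after $i$ maps of the first kind,

$$\|\mathbf Y\|_{\ell/i}\le\|\mathbf A\|_{2\ell}^{2i}.$$

The final trace is thus at most $\operatorname{tr}\mathbf A^{2\ell}$. This also holds for $\ell=0$, since $\Psi(\mathbf I)\preceq\mathbf I$. As $\operatorname{tr}\mathbf A^{2\ell}\le4^{r-\ell}\operatorname{tr}\mathbf A^{2r}$, summation gives

$$|||\mathbf U|||^2\le(1+4\eta^2)^r\operatorname{tr}\mathbf A^{2r}\le e^4\|\mathbf A^r\|_F^2 ,$$

which is (6).

Next consider the density $\boldsymbol\rho_0=\mathbf A^{2r}/\operatorname{tr}\mathbf A^{2r}$. The power mean inequality yields

$$1+\eta\operatorname{tr}\boldsymbol\rho_0\mathbf M=\frac{\operatorname{tr}\mathbf A^{2r+1}}{\operatorname{tr}\mathbf A^{2r}}\ge p^{-1/(2r)}\lambda_{\max}(\mathbf A)\ge1+\eta\lambda_{\max}(\mathbf M)-\frac{\log p}r .$$

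Hence $\operatorname{tr}\boldsymbol\rho_0\mathbf M\ge\lambda_{\max}(\mathbf M)-\varepsilon$.

Apply Property 2 with $\delta=\varepsilon/15$, once for each power of two $\Lambda$ in $[2^{-r},15\cdot2^r\sqrt p\,]$. For any $\mathbf y$, one such $\Lambda$ lies between $e^2\|\mathbf A^r\|_F$ and $2e^2\|\mathbf A^r\|_F$. By (6), some recorded $\mathbf B$ then has $\|\mathbf B-\mathbf A^r\|_F\le\varepsilon\|\mathbf A^r\|_F$. After scaling to unit Frobenius norm, these two matrices differ by at most $2\varepsilon$. Their squares $\boldsymbol\rho=\mathbf B^2/\operatorname{tr}\mathbf B^2$ and $\boldsymbol\rho_0$ consequently satisfy $\|\boldsymbol\rho-\boldsymbol\rho_0\|_1\le4\varepsilon$. This proves (5), at cost $p^{O(\varepsilon^{-6}\log^2p)}$.

We now solve Problem 2 with error $5(h-1)\varepsilon$ by induction on $h$, the case $h=1$ being an eigenvalue problem. For each listed $\boldsymbol\rho$, form

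$$\mathbf T_{\boldsymbol\rho}=\sum_{a,b}\boldsymbol\rho_{ba}\mathbf T_{ab},\qquad\text{so that}\qquad\mathbf y^*\mathbf T_{\boldsymbol\rho}\mathbf y=\operatorname{tr}\boldsymbol\rho\,\mathbf M(\mathbf y).$$

This matrix is an average of compressions $(\mathbf u\otimes\mathbf I)^*\mathbf T(\mathbf u\otimes\mathbf I)$ with $\|\mathbf u\|=1$. Compression commutes with partial transposition in the remaining factors, so $\mathbf T_{\boldsymbol\rho}$ again has $\sigma\le1$. Find a product vector $\mathbf y$ for $\mathbf T_{\boldsymbol\rho}$ recursively, take $\mathbf w_1$ as a top eigenvector of $\mathbf M(\mathbf y)$, and keep the best outcome over all $\boldsymbol\rho$. Applying (5) to the last $h-1$ factors of an optimal product shows that this step loses at most $5\varepsilon$. Rescaling $\varepsilon$ settles Problem 2.

For Problem 1, put $\mathbf J=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$ and regard

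$$\tilde{\mathbf T}=\mathbf J^{\otimes h}\otimes\mathbf T+(\mathbf J^{\otimes h}\otimes\mathbf T)^t$$

as a matrix on $(\mathbb R^2\otimes\mathbb R^p)^{\otimes h}$. Both it and its partial transposes consist of two off-diagonal blocks, so $\|\tilde{\mathbf T}\|=\|\mathbf T\|$ and $\|\tilde{\mathbf T}^{\Gamma_j}\|=\|\mathbf T^{\Gamma_j}\|$. At unit vectors $\mathbf w_j=(\mathbf a_j,\mathbf b_j)$, its value is $2f(\mathbf a_1,\ldots,\mathbf a_h,\mathbf b_1,\ldots,\mathbf b_h)$. Since $\|\mathbf a_j\|\|\mathbf b_j\|\le1/2$, the maximum is $2^{1-h}f^\star$.

Solve this instance with error $2^{1-h}\varepsilon\sigma$ and normalize the $\mathbf a_j$ and $\mathbf b_j$. If $f^\star>\varepsilon\sigma$, the result has value at least $f^\star-\varepsilon\sigma$. Otherwise any unit vectors suffice. ◇

**Example 2.** Let $\mathbf T$ and $\mathbf I-\mathbf T$ describe the two outcomes of a quantum measurement on $h$ parties. Problem 2 asks for the largest acceptance probability of a separable state. If both matrices have positive semidefinite partial transposes, then $\sigma\le1$, and Theorem 1 gives additive error $\varepsilon$. This includes every measurement realizable by local operations and classical communication, with any number of rounds. The algorithms of [8], [9], [10] have a smaller exponent, of order $\log p$, but require the communication to be one-way. ◇

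*Remark:* The bound on $\mathbf T^\Gamma$ is necessary for a short list satisfying (5). The real vec-permutation matrix has $\|\mathbf T\|=1$, $\|\mathbf T^\Gamma\|=p$ and $\mathbf M(\mathbf y)=\mathbf y\mathbf y^t$. Any one density has $\mathbf y^t\boldsymbol\rho\mathbf y\ge1/2$ on only an exponentially small fraction of the sphere.

## 4. SYMMETRIC TENSOR CASE

Now let $\mathcal T$ be symmetric. Denote by $\mathbf M_{\mathbf u}$ the matrix obtained by contracting $k-2$ of its indices with $\mathbf u$. A unit vector $\mathbf v$ is stationary for $f$ on the sphere when $\mathbf M_{\mathbf v}\mathbf v=\lambda\mathbf v$, in which case $\lambda=f(\mathbf v)$.

Symmetry supplies one further inequality. The matrix $\mathbf M_{\mathbf u}$ is a contraction of the order-$h$ tensor $\mathbf T\mathbf u^{\otimes h}$ with $h-2$ copies of $\mathbf u$, so

$$\|\mathbf M_{\mathbf u}\|_F\le\sigma\qquad\text{for }\|\mathbf u\|=1.\tag{7}$$

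This lets us save a logarithm and locate the stationary points themselves.

**Theorem 2** *Let $\mathcal T$ be symmetric of fixed even order $k\ge4$, and let $0<\varepsilon,\delta\le1$. A randomized algorithm with running time*

$$p^{O(\varepsilon^{-10}\log p)}\;\delta^{-O(\varepsilon^{-2})}$$

*produces a nonempty list of unit vectors which, with high probability, contains a vector within distance $\delta$ of every stationary point $\mathbf v$ with $|f(\mathbf v)|\ge\varepsilon\sigma$.*

Scale so that $\sigma=1$, and start the list with any unit vector. By treating both $\mathcal T$ and $-\mathcal T$, we may suppose $\lambda=f(\mathbf v)\ge\varepsilon$. Section 2 applies with $\mathbf y=\mathbf v^{\otimes(h-1)}$ and $\mathbf M=\mathbf M_{\mathbf v}$.

*A band-pass polynomial.* Take $r=\lceil84\,\varepsilon^{-2}\log p\rceil$. The algorithm tries every multiple $\theta$ of $1/r$ in $[\varepsilon,1]$. One of these satisfies $\lambda\le\theta\le\lambda+1/r$, and we fix it. Let $\tau$ be a centered Gaussian variable of variance $1/(20r)$, so that

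$$E_\tau\,e^{ar\tau^2/2}=(1-a/20)^{-1/2},\qquad a<20.\tag{8}$$

With $\mathrm i=\sqrt{-1}$, choose $\alpha_\ell=E_\tau[(\mathrm i\tau)^\ell e^{-\mathrm ir\theta\tau}]$. These coefficients are real. Integration by parts computes them from

$$\alpha_{-1}=0,\qquad\alpha_0=e^{-r\theta^2/40},\qquad\alpha_{\ell+1}=\frac{r\theta\alpha_\ell-\ell\alpha_{\ell-1}}{20r}.$$

Writing $\mathbf U_j(z)=(\mathbf I+z\mathbf X_j)\cdots(\mathbf I+z\mathbf X_1)$, we have

$$\mathbf U=E_\tau\big[e^{-\mathrm ir\theta\tau}\mathbf U_r(\mathrm i\tau)\big],\qquad P(x)=E_\tau\big[e^{-\mathrm ir\theta\tau}(1+\mathrm i\tau x)^r\big].$$

We claim that

$$P(\lambda)\ge3/4,\qquad|||\mathbf U|||\le4/\varepsilon.\tag{9}$$

For the first inequality, use $|1+\mathrm i\tau\lambda-e^{\mathrm i\theta\tau}|\le|\tau|/r+\tau^2/2$ and $|\tau|\le1/(2r)+r\tau^2/2$. By (8),

$$|P(\lambda)-1|\le E_\tau\,e^{|\tau|+r\tau^2/2}-1\le e^{1/(2r)}\sqrt{10/9}-1<1/4 .$$

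For the second, let $\mathbf Q$ project onto the eigenvectors of $\mathbf M$ with eigenvalues exceeding $\varepsilon/2$. By (7), its rank $q$ is at most $4/\varepsilon^2$. Split $\mathbf U_j=\mathbf V_j+\mathbf D_j$, where

$$\mathbf V_0=\mathbf I-\mathbf Q,\qquad\mathbf V_j=(\mathbf I-\mathbf Q)(\mathbf I+z\mathbf X_j)\mathbf V_{j-1}.$$

Thus $\mathbf V_j$ is the part of the product that never enters the range of $\mathbf Q$. Since $\mathbf Q$ commutes with $\mathbf M$, the other part obeys

$$\mathbf D_0=\mathbf Q,\qquad\mathbf D_j=(\mathbf I+z\mathbf M)\mathbf D_{j-1}+z\big(\mathbf Z_j\mathbf D_{j-1}+\mathbf Q\mathbf Z_j\mathbf V_{j-1}\big).\tag{10}$$

Take $z=\mathrm i\tau$. Then $E(\mathbf I+z\mathbf X_j)(\mathbf I+z\mathbf X_j)^*\preceq(1+\tau^2)\mathbf I$, whence $E\,\mathbf V_j\mathbf V_j^*\preceq(1+\tau^2)^j\mathbf I$. It follows that

$$|||\mathbf Q\mathbf Z_j\mathbf V_{j-1}|||^2\le q(1+\tau^2)^{j-1},\qquad|||\mathbf Z_j\mathbf D_{j-1}|||\le|||\mathbf D_{j-1}||| .$$

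The two summands of $\mathbf D_j$ in (10) are orthogonal in mean, because $\mathbf Z_j$ is centered and independent of the earlier factors. Therefore

$$|||\mathbf D_j|||^2\le(1+3\tau^2)\,|||\mathbf D_{j-1}|||^2+2\tau^2q(1+\tau^2)^{j-1}.$$

Induction gives $|||\mathbf D_r|||^2\le q(1+5\tau^2)^r$. The contribution of $\mathbf D_r$ to $|||\mathbf U|||$ is thus at most

$$\sqrt q\;E_\tau\,e^{5r\tau^2/2}\le\frac2\varepsilon\sqrt{4/3}.\tag{11}$$

The contribution of $\mathbf V_r$ is small by cancellation in $\tau$. The function $e^{10rz^2-r\theta z}\mathbf V_r(z)$ is entire and decays rapidly in vertical strips. Shifting the line of integration to $\operatorname{Re}z=s>0$ gives

$$E_\tau\big[e^{-\mathrm ir\theta\tau}\mathbf V_r(\mathrm i\tau)\big]=E_\tau\big[e^{10rs^2+20\mathrm irs\tau-r\theta(s+\mathrm i\tau)}\,\mathbf V_r(s+\mathrm i\tau)\big].$$

On the range of $\mathbf I-\mathbf Q$ we have $\mathbf M\preceq(\varepsilon/2)\mathbf I$. Also,

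$$E(\mathbf I+z\mathbf X_j)^*(\mathbf I+z\mathbf X_j)\preceq(1+|z|^2)\mathbf I+2s\mathbf M .$$

Hence $|||\mathbf V_r(s+\mathrm i\tau)|||^2\le p\,(1+s\varepsilon+s^2+\tau^2)^r$. Using $\theta\ge\varepsilon$ and choosing $s=\varepsilon/42$, we bound this contribution by

$$\sqrt p\;e^{r(21s^2-s\varepsilon)/2}\,E_\tau\,e^{r\tau^2/2}=\sqrt p\;e^{-r\varepsilon^2/168}\sqrt{20/19}\le\sqrt{20/19}.$$

Adding (11) proves (9).

*A coarse list.* Put $d_0=\varepsilon/(8k^2)$, and apply Property 2 with $\Lambda=4/\varepsilon$ and accuracy parameter $\varepsilon d_0/48$. This takes time $p^{O(\varepsilon^{-10}\log p)}$. Some recorded $\mathbf B$ satisfies $\|\mathbf B-P(\mathbf M)\|_F\le d_0/12$, and so

$$\|\mathbf B\|_F\le5/\varepsilon,\qquad\|\mathbf B\mathbf v-P(\lambda)\mathbf v\|\le d_0/12 .$$

Discard all recorded matrices of larger Frobenius norm. For each remaining one, the eigenvectors with eigenvalues at least $1/2$ span a space of dimension at most $100/\varepsilon^2$. Since $P(\lambda)\ge3/4$, the vector $\mathbf v$ lies within $d_0/3$ of the space belonging to $\mathbf B$. List a $(d_0/3)$-net of the unit sphere in each such space. Some listed vector is then within $d_0$ of $\mathbf v$.

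*Refinement.* Suppose a unit vector $\mathbf u$ satisfies $\|\mathbf u-\mathbf v\|\le d\le d_0$. The multilinear form is bounded by one on unit vectors. Taylor's formula for $\mathbf w\mapsto\mathbf M_{\mathbf w}\mathbf w$ therefore gives

$$\big\|\lambda\mathbf v-\mathbf M_{\mathbf u}\mathbf u-(k-1)\mathbf M_{\mathbf u}(\mathbf v-\mathbf u)\big\|\le k^2d^2/2\le\varepsilon d/16 .$$

Let $\mathcal E$ be spanned by $\mathbf u$, by $\mathbf M_{\mathbf u}\mathbf u$, and by the eigenvectors of $\mathbf M_{\mathbf u}$ with eigenvalues of magnitude above $\varepsilon/(16k)$. By (7), $\dim\mathcal E=O(\varepsilon^{-2})$. The other eigenvectors contribute at most $\varepsilon d/16$ to the linear term. Thus $\lambda\mathbf v$ is within $\varepsilon d/8$ of $\mathcal E$, and $\mathbf v$ is within $d/8$ of $\mathcal E$.

A cubic grid provides a $(d/8)$-net, with $2^{O(\varepsilon^{-2})}$ points, of the ball of radius $d$ about $\mathbf u$ in $\mathcal E$. One of these points is within $d/4$ of $\mathbf v$, and its normalization is within $d/2$. Applying this construction to every listed vector halves the error and multiplies the list length by $2^{O(\varepsilon^{-2})}$. At most $\lceil\log_2(1/\delta)\rceil$ rounds complete the proof. ◇

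The order $\log p$ of the exponent in Theorem 2 cannot be reduced, even for $\varepsilon=1$.

**Example 3.** Index the coordinates by the vector space $\mathbb Z_3^{2n}$, so that $p=9^n$, and take the progression-counting form

$$f(\mathbf u)=\sum_{a,b}\mathbf u_a\mathbf u_b\mathbf u_{a+b}\mathbf u_{a-b}.$$

Any two of the four indices determine $(a,b)$. The unfolding of the associated symmetric tensor is therefore an average of permutation matrices, and $\sigma\le1$. The normalized indicator of any subspace has $f=1$, so it is a global maximizer and $\sigma=1$.

There are at least $3^{n^2}$ subspaces of dimension $n$, namely the graphs of the $n\times n$ matrices. Their normalized indicators have pairwise inner products at most $1/3$, and hence pairwise distances greater than one. For $\delta\le1/2$, any list as in Theorem 2 has at least $3^{n^2}=p^{(\log_3p)/4}$ members. ◇

## 5. INITIALIZATION

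The symmetric power method of [1] reads

$$\mathbf u(n+1)=\frac{\mathbf M_{\mathbf u(n)}\mathbf u(n)}{\|\mathbf M_{\mathbf u(n)}\mathbf u(n)\|}.\tag{12}$$

At a stationary point $\mathbf v$ of value $\lambda\ne0$, its linearization has norm

$$\kappa(\mathbf v)=(k-1)\,\|\mathbf M_{\mathbf v}-\lambda\mathbf v\mathbf v^t\|\,/\,|\lambda| .$$

We propose to use the list of Theorem 2 as the set of starting points, and to retain the iterate with the largest $|f|$.

**Theorem 3** *Let $\mathcal T$ be symmetric of even order $k\ge4$, and let $\mathcal L$ be a list with the covering property of Theorem 2.*

*(a) If $\delta\le\varepsilon/k$, the best member of $\mathcal L$ satisfies $|f(\mathbf u)|\ge f^\star-\varepsilon\sigma$.*

*(b) Suppose $f^\star\ge\varepsilon\sigma$, and let $\mathbf v$ be a global maximizer of $|f|$ with $\kappa(\mathbf v)\le1-\mu$, where $0<\mu\le1$. If $\delta\le\mu\varepsilon/(8k^2)$, then (12), started from some member of $\mathcal L$, converges to $\mathbf v$ up to sign. The angular error after $n$ steps is at most $(1-\mu/2)^n$.*

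*(c) If $f$ is convex or concave, every global maximizer of $|f|$ with nonsingular Hessian on the sphere has $\kappa<1$. If $k=4$ and $f^\star\ge0.95\,\sigma$, every global maximizer has $\kappa\le0.99$, with no assumption of convexity or nonsingularity.*

Scale so that $\sigma=1$. Part (a) is immediate if $f^\star<\varepsilon$. Otherwise $\mathcal L$ contains a vector within $\delta$ of a global maximizer, and $f$ is $k$-Lipschitz on the unit ball.

For (b), replacing $\mathcal T$ by $-\mathcal T$ changes only the signs of the iterates, so take $\lambda=f(\mathbf v)\ge\varepsilon$. Write an iterate as a multiple of $\mathbf v+\mathbf x$ with $\mathbf x\perp\mathbf v$, so that $\|\mathbf x\|$ is the tangent of the angular error. Some member of $\mathcal L$ has $\|\mathbf x\|\le2\delta\le\mu\varepsilon/(4k^2)$. For any such $\mathbf x$, multilinear expansion gives

$$\mathbf M_{\mathbf v+\mathbf x}(\mathbf v+\mathbf x)=\lambda\mathbf v+(k-1)\mathbf M_{\mathbf v}\mathbf x+\mathbf z,$$

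$$\|\mathbf z\|\le(1+\|\mathbf x\|)^{k-1}-1-(k-1)\|\mathbf x\|\le k^2\|\mathbf x\|^2 .$$

As $\mathbf M_{\mathbf v}\mathbf x\perp\mathbf v$, the next iterate has

$$\|\mathbf x'\|\le\frac{\lambda(1-\mu)\|\mathbf x\|+k^2\|\mathbf x\|^2}{\lambda-k^2\|\mathbf x\|^2}\le\frac{1-3\mu/4}{1-\mu/4}\,\|\mathbf x\|\le(1-\mu/2)\|\mathbf x\| ,$$

and (b) follows by induction.

For (c), convexity gives $f\ge0$ and $\mathbf M_{\mathbf v}\succeq0$. The Hessian on the sphere is the restriction of $k[(k-1)\mathbf M_{\mathbf v}-\lambda\mathbf I]$ to $\mathbf v^\perp$. If it is nonsingular at a maximum, it is negative definite, so $\kappa<1$. The concave case follows by a change of sign. Finally, (7) gives $\|\mathbf M_{\mathbf v}-\lambda\mathbf v\mathbf v^t\|_F^2\le1-\lambda^2$. For $k=4$ and $|\lambda|\ge0.95$, this yields

$$\kappa\le3\sqrt{1-0.95^2}\,/\,0.95<0.99 .\qquad◇$$

**Example 4.** Let $\mathbf x=\mathbf H\mathbf s$ be a whitened mixture of any finite number of independent unit-variance sources, so that $\mathbf H\mathbf H^t=\mathbf I$. Let $\gamma_i$ be the $k$th-order source cumulants, of either sign, and $\mathbf h_i$ the columns of $\mathbf H$. The cumulant tensor of $\mathbf x$ has unfolding

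$$\mathbf T=\sum_i\gamma_i\,\mathbf h_i^{\otimes h}(\mathbf h_i^{\otimes h})^t .$$

The Gram matrix of the vectors $\mathbf h_i^{\otimes h}$ is a principal submatrix of the projector $(\mathbf H^t\mathbf H)^{\otimes h}$. Hence $\sigma\le\max_i|\gamma_i|$. The condition $f^\star\ge\varepsilon\sigma$ thus holds whenever some equalizer attains a fraction $\varepsilon$ of the largest source cumulant in magnitude. Theorem 3 itself uses no source model, so it applies equally to sample cumulants and to dependent sources, with $\sigma$ computed from the tensor at hand. ◇

In particular, for every fourth-order symmetric tensor with $f^\star\ge0.95\,\sigma$, including that of Example 1, a start in the basin of a global optimum is among $p^{O(\log p)}$ computable candidates. The constants in our exponents are large, and the results concern complexity rather than practical speed. Example 3 shows that quasi-polynomial time is needed to reach *all* global optima. Whether polynomial time suffices to find a single vector of value $f^\star-\varepsilon\sigma$ is not settled here.

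## 6. REFERENCES

[1] P. A. Regalia and E. Kof{i}dis, "The higher-order power method revisited: Convergence proofs and effective initialization," *Proc. ICASSP*, 2000.

[2] L. De Lathauwer, P. Comon, B. De Moor, and J. Vandewalle, "Higher-order power method," *Proc. NOLTA*, 1995.

[3] C. J. Hillar and L.-H. Lim, "Most tensor problems are NP-hard," *J. ACM*, vol. 60, no. 6, 2013.

[4] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, and M. Tulsiani, "Weak decoupling, polynomial folds, and approximate optimization over the sphere," *Proc. FOCS*, 2017.

[5] S. B. Hopkins and S. Tiegel, "Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications," arXiv:2605.25303, 2026.

[6] W. Fernandez de la Vega, M. Karpinski, R. Kannan, and S. Vempala, "Tensor decomposition and approximation schemes for constraint satisfaction problems," *Proc. STOC*, 2005.

[7] B. Barak, J. Kelner, and D. Steurer, "Rounding sum-of-squares relaxations," *Proc. STOC*, 2014.

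[8] F. G. S. L. Brandão, M. Christandl, and J. Yard, "Faithful squashed entanglement," *Commun. Math. Phys.*, vol. 306, pp. 805–830, 2011; erratum, vol. 316, 2012.

[9] F. G. S. L. Brandão and A. W. Harrow, "Estimating operator norms using covering nets," arXiv:1509.05065, 2015.

[10] K. Li and G. Smith, "Quantum de Finetti theorem under fully-one-way adaptive measurements," *Phys. Rev. Lett.*, vol. 114, 160503, 2015.

[11] B. Barak, P. K. Kothari, and D. Steurer, "Quantum entanglement, sum of squares, and the log rank conjecture," *Proc. STOC*, 2017.

[12] P. K. Kothari and P. Manohar, "An exponential lower bound for linear 3-query locally correctable codes," *Proc. STOC*, 2024; "Exponential lower bounds for smooth 3-LCCs and sharp bounds for designs," *Proc. FOCS*, 2024.

[13] S. Lloyd, M. Mohseni, and P. Rebentrost, "Quantum principal component analysis," *Nature Physics*, vol. 10, pp. 631–633, 2014.

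[14] R. I. Oliveira, "Sums of random Hermitian matrices and an inequality by Rudelson," *Electron. Commun. Probab.*, vol. 15, pp. 203–212, 2010.

[15] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[16] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," *Proc. FOCS*, 2016.
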